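# A Nyquist Limit on the Planner Period in Multi-Rate Control with Fixed-Time Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-rate architecture of Garg, Cosner, Rosolia, Ames and Panagou needs a low-level controller that shrinks a set by a factor $\lambda$ in each planner period $T$ without leaving the set. We study how small $\lambda$ and $T$ can be for linear plants with $n$ states, $m$ inputs and $|A|\le\omega$, when $n/m$ is large. The controller and the input size are arbitrary, and the set may have any shape with outer-to-inner radius ratio at most a fixed $\kappa$. The critical period is $T_N=\pi n/(m\omega)$. For $T\ge T_N$, an explicit lossless plant attains $\lambda=0$ with a ball and bounded inputs. For fixed $\tau=T/T_N<1$ and large $n/m$, every plant with $\operatorname{tr}A\ge0$ obeys $\ln(1/\lambda)=O\big(\frac{\tau}{1-\tau}\ln(e\kappa)\big)$ on ellipsoids, which is sharp up to an absolute constant when $\kappa\ge e$. Other shapes obey this bound with $\kappa n/m$ in place of $\kappa$. Over lossless plants, the best value of $1/\lambda$ for $\tau<1$ tends to $\kappa^{1/(\lceil1/\tau\rceil-1)}$ as $n/m\to\infty$. The best value certified by a scalar barrier inequality with homothetic level sets tends to $\kappa^\tau$ for every $\tau$, and exponential stabilization already attains it.

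## I. Introduction

Layered controllers divide a safety task between a slow planner and a fast feedback loop, which is often built from control barrier functions [2], [3]. In the design of Garg et al. [1], the fast loop must bring every state in a ball of radius $d$ into a concentric ball of radius $c$ within one planner period $T$, without leaving the larger ball. This requirement is encoded by a fixed-time barrier function. Periodic safety follows when the planner takes steps of length at most $d-c$. The feasibility of $(c,d,T)$ enters [1] through an assumption that is to be met by numerical tuning, and an advantage over exponential stabilization is illustrated by simulation. This leaves open which parameters any controller could achieve, and how large the advantage can be.

Fast regulation is known to require large inputs [4] and large transients [5]. Static feedback with prescribed transient bounds is studied in [6]. Quan and Wang [7] recently found the exact order of the least overshoot under static linear feedback as the decay rate approaches its supremum. The constants in these asymptotic results depend on the plant, so they do not locate a critical period. For large networks, a numerical controllability transition is reported in [8]. Lower bounds on control energy in terms of $n/m$ are proved in [9], [10] for diagonalizable discrete-time plants, by low-rank approximation. The constant $\pi$ below is familiar from Landau's density theorem [11] and from the eigenvalues of time- and band-limiting operators [12]. Those results do not apply directly here, since our inputs have no energy bound and our plants may be unstable and non-normal.

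This paper shows that the critical period for the requirement of [1] is asymptotically $T_N=\pi n/(m\omega)$. We make two contributions. First, we bound the contraction below $T_N$ for all linear plants with little average damping and large $n/m$, with no assumption on eigenvectors or on the controller. Second, we find the exact limit, as $n/m\to\infty$, of the best ratio $d/c$ over lossless plants and sets of eccentricity at most $\kappa$:

| Low-level design | $\tau=T/T_N<1$ | $\tau\ge1$ |
|---|---|---|
| Scalar barrier inequality (Definition 2), fixed-time or exponential | $\kappa^{\tau}$ | $\kappa^{\tau}$ |
| Any controller | $\kappa^{1/(\lceil 1/\tau\rceil-1)}$ | $\infty$ |

In this limit, abandoning the barrier inequality at most squares the best ratio below $T_N$, while from $T_N$ onward the gain is unbounded. For the balls used in [1], the best ratio jumps from $1$ to $\infty$ at $T_N$. We also give a bound for balls and lossless plants that holds in every dimension.

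*Notation:* The Euclidean norm and its operator norm are written $|\cdot|$. A compact set has *eccentricity at most $\kappa$* if it contains a ball of some radius $r>0$ and lies in a ball of radius $\kappa r$. Constants in $O(\cdot)$ are absolute.

## II. Problem Formulation

**System model:** The plant is
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad \operatorname{rank}B=m,\quad |A|\le\omega, \tag{1}$$
with $1\le m<n$ and $\omega>0$. It is *lossless* if $A^\top=-A$. Let $\Pi$ be the orthogonal projection onto the range of $B$, and put
$$\nu=\frac nm,\qquad T_N=\frac{\pi\nu}{\omega},\qquad \tau=\frac{T}{T_N}.$$

**Definition 1 (Achievable triple).** Let $\mathcal D$ be compact, $0\le\lambda\le1$ and $T>0$. The triple $(\mathcal D,\lambda,T)$ is *achievable* if there is a path $z(\cdot)$ such that, from every $x(0)\in z(0)+\mathcal D$, some integrable input gives
$$x(t)\in z(t)+\mathcal D\quad(0\le t<T),\qquad x(T)\in z(T)+\lambda\mathcal D .$$

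The conclusion of [1, Lemma 1] is the case in which $\mathcal D$ is a ball of radius $d$, $\lambda=c/d$ and $z$ is constant. Definition 1 also allows other shapes, moving centers and unbounded inputs. A lower bound on $\lambda$ therefore survives all these changes to the design.

**Definition 2 (Pointwise certificate).** Let $(\mathcal D,\lambda,T)$ be achievable with constant $z$, where $\mathcal D$ is convex with $0$ in its interior. Put $\varrho(x)=\min\{s\ge0: x-z\in s\mathcal D\}$. The triple is *pointwise certified* if the trajectories can be chosen so that
$$\dot\varrho\le-\psi(\varrho)\quad\text{for almost every $t$ with }\varrho>\lambda, \tag{2}$$
for a continuous $\psi:(\lambda,1]\to(0,\infty)$ with $\int_\lambda^1 ds/\psi(s)\le T$.

This describes a barrier function whose level sets are dilates of $\mathcal D$ and whose convergence time comes from a scalar comparison equation. The fixed-time inequality of [1], with its slack replaced by a constant bound, is used in this way. Exponential stabilization is the case $\psi(s)=\alpha s$.

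## III. Low-Level Control Design

We first construct plants and controllers that meet the limits of Section IV.

### A. Weighted Gramian control

Weighted Gramians are a classical tool for rapid stabilization [13], [14]. Let $G(t)=e^{-At}B$, let $w:[0,T_0)\to(0,1]$ be nonincreasing, and suppose that
$$W=\int_0^{T_0}w(t)G(t)G(t)^\top dt$$
is positive definite. Consider the input
$$u(t)=-w(t)G(t)^\top W^{-1}x(0)\quad(t<T_0),\qquad u(t)=0\quad(t\ge T_0). \tag{3}$$

**Lemma 1.** *Under (3), $x(s)=0$ for $s\ge T_0$. For $s<T_0$,*
$$x(s)^\top W^{-1}x(s)\le \sup_{s\le t<T_0}\frac{w(t)}{w(t-s)}\;x(0)^\top W^{-1}x(0).$$

*Proof.* We have $\int_0^{T_0}Gu\,dt=-x(0)$, which gives the first claim and $x(s)=-\int_s^{T_0}G(t-s)u(t)\,dt$. Also $\int_0^{T_0}|u|^2/w\,dt=x(0)^\top W^{-1}x(0)$. For any $\eta$, Cauchy–Schwarz yields
$$(\eta^\top x(s))^2\le x(0)^\top W^{-1}x(0)\int_s^{T_0}w(t)|G(t-s)^\top\eta|^2dt.$$
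The integral is at most the stated supremum times $\eta^\top W\eta$. Take $\eta=W^{-1}x(s)$. ∎

### B. A bank of oscillators

Put $k=\lceil\nu\rceil-1\ge1$ and $T_0=\pi k/\omega<T_N$. Write $n=s_1+\dots+s_m$ with $1\le s_i\le k+1$. Input $i$ drives its own block of size $s_i$, with frequencies
$$\frac{2\omega}{k}\Big(j-\frac{s_i-1}{2}\Big),\qquad j=0,\dots,s_i-1.$$
Realize each pair $\pm f$ by the matrix $\begin{pmatrix}0&-f\\ f&0\end{pmatrix}$ with input vector $(\sqrt{2/T_0},0)^\top$. Realize a zero frequency by an integrator with input gain $\sqrt{1/T_0}$.

This plant is lossless, with $|A|\le\omega$ and $|B|^2\le(k+1)/T_0\le\omega$. In a unitary eigenbasis of a block, every entry of the input vector has modulus $T_0^{-1/2}$, and distinct frequencies differ by multiples of $2\pi/T_0$. Hence
$$\int_0^{T_0}G(t)G(t)^\top dt=I. \tag{4}$$

**Theorem 1.** *For this plant and every $\kappa\ge1$, the following hold.*

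1. *If $T\ge T_0$, then $\lambda=0$ is achievable with the unit ball.*
2. *If $T<T_0$, then $\lambda=\kappa^{-1/(\lceil T_0/T\rceil-1)}$ is achievable.*
3. *For every $T$, the value $\lambda=\kappa^{-T/T_0}$ is pointwise certified with linear $\psi$ and static linear feedback.*

*In each case $\mathcal D$ is an ellipsoid of eccentricity at most $\kappa$ inside the unit ball, $z=0$, and $|Bu|\le\omega\kappa$.*

*Proof.* Take $\mathcal D=\{x:x^\top W^{-1}x\le1\}$ with the respective weights
$$w=1,\qquad w=\lambda^{2\lfloor t/T\rfloor},\qquad w=e^{-2\alpha t}\ \text{ where }\alpha=\frac{\ln\kappa}{T_0}.$$
Each weight takes values in $[\kappa^{-2},1]$, so (4) gives $\kappa^{-2}I\preceq W\preceq I$. Claims 1 and 2 follow from Lemma 1.

For claim 3, integrating the derivative of $wGG^\top$ gives
$$(A+\alpha I)W+W(A+\alpha I)^\top\preceq BB^\top .$$
Thus $u=-\frac12B^\top W^{-1}x$ yields $\dot\varrho\le-\alpha\varrho$. The input bound follows from $|B|^2\le\omega$, the orthogonality of $e^{At}$, and $|W^{-1}x|\le\kappa$ on $\mathcal D$. ∎

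By linearity, these designs scale to any radius and apply to the error about any trajectory of (1).

## IV. Closed-Loop Limitations

Throughout this section, $(\mathcal D,\lambda,T)$ is achievable for (1) and $\mathcal D$ has eccentricity at most $\kappa$. The argument has three parts.

- **A.** Lemma 3 shows that, in all but about $m\omega T/\pi$ directions, the free dynamics must supply the contraction.
- **B.** A lossless plant can supply only what the shape of $\mathcal D$ allows. This gives Theorem 2.
- **C.** For a general plant, a volume estimate limits the free contraction. This gives Theorem 3.

### A. Directions that the input cannot affect

**Lemma 2.** *There is a symmetric convex body $\mathcal K$, lying between the centered balls of radii $1$ and $\kappa$, such that $(\mathcal K,\lambda^j,jT)$ and $(\mathcal K,1,h)$ are achievable with $z=0$ for all integers $j\ge1$ and all $0<h\le T$. If $\mathcal D$ is an ellipsoid, so is $\mathcal K$.*

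*Proof.* Let $\mathcal K=\operatorname{conv}(\mathcal D-\mathcal D)/(2r)$, with $r$ as in the definition of eccentricity. Convex combinations of scaled differences of trajectories are trajectories of (1), and $z$ cancels in each difference. Thus $(\mathcal K,\lambda,T)$ is achievable with $z=0$. Now rescale and concatenate these trajectories, or restrict them to $[0,h]$. ∎

We measure adjoint vectors in the norm
$$\|\eta\|=\max_{x\in\mathcal K}\eta^\top x,\qquad |\eta|\le\|\eta\|\le\kappa|\eta|. \tag{5}$$
The next lemma applies, with this same norm, to every triple in Lemma 2. Its proof uses a change of variable that makes a cosine expansion nearly uniform in time, an idea from spectral methods and quadrature [15], [16].

**Lemma 3.** *Let $L=\omega T$, $0<\varepsilon\le1$ and $\ell\ge\ln\big(20(1+L)\kappa/\varepsilon\big)$. There is a subspace $\mathcal V$ with*
$$\operatorname{codim}\mathcal V\le m\Big(\frac L\pi+5\sqrt{L\ell}+9\ell\Big) \tag{6}$$
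*such that $\|e^{A^\top T}\eta\|\le(\lambda+\varepsilon)\|\eta\|$ for all $\eta\in\mathcal V$.*

*Proof.* Put $p(t)=e^{A^\top t}\eta$, $y=\Pi p$, and
$$S=\max_{[0,T]}|p|,\qquad Q=(2+L)\max_{[0,T]}|y|+\int_0^T|\dot y|\,dt .$$

*Step 1: eliminating the input.* Fix $s\in[0,T]$. Choose $x(0)\in\mathcal K$ with $p(s)^\top x(0)=\|p(s)\|$, and take its trajectory from Lemma 2. Since $Bu=\Pi(\dot x-Ax)$,
$$\eta^\top x(s)-\|p(s)\|=\int_0^s y(s-t)^\top\big(\dot x(t)-Ax(t)\big)\,dt .$$
Integrating the $\dot x$ term by parts and using $|x|\le\kappa$ bounds the right side by $\kappa Q$ in absolute value. Therefore
$$S\le\|\eta\|+\kappa Q,\qquad \|p(T)\|\le\lambda\|\eta\|+\kappa Q. \tag{7}$$
It suffices to find $\mathcal V$ on which $\kappa Q\le\varepsilon S/4$. The first inequality then gives $S\le2\|\eta\|$, and the second gives the claim.

*Step 2: changing the time variable.* Put $a=(2+\sqrt{L/\ell})^{-1}\le\frac12$ and $\beta=\pi/(4\sinh a)$. Define
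$$\Phi(\theta)=\frac TJ\int_0^\theta\tanh(\beta\sin s)\,ds,\qquad J=\int_0^\pi\tanh(\beta\sin s)\,ds .$$
The function $\Phi$ is even and $2\pi$-periodic, and it increases from $0$ to $T$ on $[0,\pi]$. Since $\sin s\ge2s/\pi$ on $[0,\pi/2]$,
$$\pi-J\le2\int_0^\infty\big(1-\tanh(2\beta s/\pi)\big)ds=4\ln2\,\sinh a\le\pi a .$$
On the strip $|\operatorname{Im}\theta|\le a$ we have $|\operatorname{Im}(\beta\sin\theta)|\le\pi/4$, and hence $|\tanh(\beta\sin\theta)|\le1$. So $\Phi$ is analytic near this strip, and on the strip
$$\omega|\Phi'|\le b:=\frac{L}{\pi(1-a)}\le\frac L\pi(1+2a).$$

*Step 3: removing the low harmonics.* Let $P=p\circ\Phi$. For real $\theta$ and $|s|\le a$,
$$|P(\theta+\mathrm is)|=\big|e^{A^\top(\Phi(\theta+\mathrm is)-\Phi(\theta))}P(\theta)\big|\le e^{ab}S .$$
Shifting the contour in the Fourier integrals gives
$$P(\theta)=\sum_{j\ge0}P_j\cos j\theta,\qquad |P_j|\le2Se^{-a(j-b)} .$$
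Each $P_j$ is a real vector that depends linearly on $\eta$. Put $N=\lceil b+4\ell/a\rceil$ and
$$\mathcal V=\{\eta:\ \Pi P_j=0\ \text{ for }0\le j<N\}.$$
Its codimension is at most $mN$. Since $aL\le\sqrt{L\ell}$ and $\ell\ge1$, this gives (6).

The total variation of $\cos j\theta$ on $[0,\pi]$ is $2j$, and total variation is unchanged by the substitution $t=\Phi(\theta)$. Hence, on $\mathcal V$,
$$Q\le\sum_{j\ge N}(2+L+2j)|P_j|.$$
For $j\ge b$, the bounds $b\le2L/\pi$ and $2(j-b)\le\frac{4}{ea}e^{a(j-b)/2}$ give
$$2+L+2j\le \frac{3(1+L)}{a}\,e^{a(j-b)/2}.$$
Using also $1-e^{-a/2}\ge a/3$ and $a^{-2}\le5(1+L)$, we obtain
$$Q\le\frac{18(1+L)}{a^2}e^{-2\ell}S\le90(1+L)^2e^{-2\ell}S\le\frac{\varepsilon S}{4\kappa}.\qquad∎$$

### B. Exact limits for lossless plants

**Theorem 2.** *Let the plant be lossless and $0<\varepsilon<1$. Put*
$$\ell=\ln(90\nu\kappa^2/\varepsilon),\qquad T_*=\big(1-10\sqrt{\ell/\nu}\big)T_N,$$
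*and suppose that $T_*>0$.*

1. *For every integer $j\ge1$ with $jT\le T_*$, we have $\lambda^j\ge(1-\varepsilon)/\kappa$.*
2. *If the triple is pointwise certified, then $\lambda\ge\big((1-\varepsilon)/\kappa\big)^{T/T_*}$, whatever the value of $T$.*

*Proof.* Apply Lemma 3 to $(\mathcal K,\lambda^j,jT)$ with tolerance $\varepsilon/\kappa$. The stated $\ell$ is admissible because $20(1+\pi\nu)\le90\nu$. Since $\ell<\nu/100$, the codimension is at most
$$m\big(\nu-10\sqrt{\nu\ell}+5\sqrt{\pi\nu\ell}+0.9\sqrt{\nu\ell}\big)<n .$$
Take a nonzero $\eta\in\mathcal V$. Losslessness and (5) give
$$|\eta|=|e^{A^\top jT}\eta|\le(\lambda^j+\varepsilon/\kappa)\|\eta\|\le(\kappa\lambda^j+\varepsilon)|\eta|,$$
which proves claim 1.

For claim 2, assume $\lambda<1$ and fix $0<\alpha<\ln(1/\lambda)/T$. Some $s_0\in(\lambda,1)$ has $\psi(s_0)>\alpha s_0$, since otherwise $\int_\lambda^1ds/\psi>T$. For small $h$, it follows that $\psi(s)\ge\alpha s$ on $[s_0e^{-\alpha h},s_0]\subset(\lambda,1)$.

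By (2), $\varrho$ cannot cross a level above $\lambda$ upward, and it decays at rate at least $\alpha$ within this interval. Thus $(s_0\mathcal D,e^{-\alpha h},h)$ is achievable. Claim 1, with $h=T_*/j$ and $j$ large, gives $e^{-\alpha T_*}\ge(1-\varepsilon)/\kappa$. Now let $\alpha$ increase to $\ln(1/\lambda)/T$. ∎

**Corollary 1.** *Fix $\kappa\ge1$ and $\tau>0$. Take the supremum of $1/\lambda$ over lossless plants (1) and sets of eccentricity at most $\kappa$, with $T=\tau T_N$. As $n/m\to\infty$:*

- *over achievable triples, it tends to $\kappa^{1/(\lceil1/\tau\rceil-1)}$ if $\tau<1$, and it is infinite if $\tau\ge1$;*
- *over pointwise certified triples, it tends to $\kappa^\tau$.*

*Proof.* With $\varepsilon=1/\nu$ in Theorem 2, we have $T_*/T_N\to1$. If $\tau<1$, the integer $j=\lceil1/\tau\rceil-1$ satisfies $j\tau<1$, so it is eventually admissible. This gives the upper bounds. Theorem 1 gives the lower bounds, because $T_0<T_N$. ∎

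For $\tau<1$ we have $1/j\le2/(j+1)\le2\tau$. Hence the first limit is at most the square of the second.

### C. General plants

A strongly damped plant contracts without any control, so a general bound must account for damping. The trace of $A$ is enough for this purpose. Define
$$\Lambda=\ln(e\kappa)+\frac{\max\{0,-\operatorname{tr}A\}}{m\omega}+\begin{cases}0,&\mathcal D\text{ an ellipsoid},\\ \ln\nu,&\text{otherwise.}\end{cases}$$
We compare volume growth with covering numbers, as in the theory of invariance entropy [17].

**Lemma 4.** *Suppose that $\Lambda\le\omega T\le\pi\nu$, and let $E=e^{A^\top T}$. If $\|E\eta\|\le\rho\|\eta\|$ on a subspace $\mathcal V$ of dimension $s\ge1$, then*
$$\det E\le\rho^se^{C_1n\Lambda},$$
*where $C_1>0$ is an absolute constant.*

*Proof.* Let $q=\lceil\omega T/\Lambda\rceil\le2\pi\nu/\Lambda$ and $F=e^{A^\top T/q}$, so that $E=F^q$. By (5), the operator norm of $F$ for $\|\cdot\|$ is at most $\kappa e^\Lambda\le e^{2\Lambda}$.

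For real $i\ge0$, apply Lemma 3 to $(\mathcal K,1,T/q)$ with $\varepsilon=e^{-i}$ and $\ell=4\Lambda+i$. This is admissible because $\ln(20(1+\Lambda)\kappa)\le4\Lambda$. We obtain
$$\|F\eta\|\le(1+e^{-i})\|\eta\|\quad\text{on a subspace of codimension at most }12m(4\Lambda+i). \tag{8}$$

*Ellipsoids.* Here $\|\cdot\|$ comes from an inner product, and we take singular values with respect to it. By (8), at most $12m(4\Lambda+i)$ singular values $\sigma$ of $F$ exceed $1+e^{-i}$. With $i_0=\lceil\ln\nu\rceil$,
$$\sum_{\sigma>1}\ln\sigma\le96m\Lambda^2+\sum_{i=1}^{i_0}12m(4\Lambda+i)e^{1-i}+ne^{-i_0}=O(m\Lambda^2).$$
The product of the $n-s$ largest singular values is submultiplicative. For $E=F^q$ it is therefore at most $e^{O(qm\Lambda^2)}=e^{O(n\Lambda)}$. The remaining $s$ singular values of $E$ are at most $\rho$, and the claim follows.

*Other shapes.* Use (8) with $i=\ln q\le2\Lambda$. This gives a subspace $\mathcal V_0$ of codimension at most $72m\Lambda$ on which $F$ has norm at most $1+1/q$. Put $\delta=e^{-2\Lambda}/(3q)$.

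Consider a set of $\|\cdot\|$-diameter at most $\Delta$. By the standard volume bound for nets, its image in the normed quotient $\mathbb R^n/\mathcal V_0$ is covered by at most
$$(1+2/\delta)^{72m\Lambda}\le e^{432m\Lambda^2}$$
balls of radius $\delta\Delta$. Partition the set accordingly. Two points of one piece differ by $v+v'$, where $v\in\mathcal V_0$, $\|v'\|\le2\delta\Delta$ and $\|v\|\le(1+2\delta)\Delta$. The image of the piece under $F$ thus has diameter at most
$$\big[(1+1/q)(1+2\delta)+2\delta e^{2\Lambda}\big]\Delta\le(1+2/q)\Delta .$$

Start from the unit ball $U$ of $\|\cdot\|$ and repeat this $q$ times. Then $EU$ is covered by $e^{O(n\Lambda)}$ sets of diameter at most $2e^2$, each contained in a translate of $2e^2U$. Let $Y=E\mathcal V$, and let $R$ be the orthogonal projection onto $Y^\perp$. We have shown that
$$\operatorname{vol}_{n-s}(REU)\le e^{O(n\Lambda)}\operatorname{vol}_{n-s}(RU).$$
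The hypothesis gives $EU\cap Y\subset\rho\,(U\cap Y)$. Among parallel sections of a symmetric convex body, the central one is largest, so
$$\operatorname{vol}_n(EU)\le e^{O(n\Lambda)}\rho^s\operatorname{vol}_{n-s}(RU)\operatorname{vol}_s(U\cap Y).$$
The Rogers–Shephard inequality [18] states that
$$\operatorname{vol}_{n-s}(RU)\operatorname{vol}_s(U\cap Y)\le\binom ns\operatorname{vol}_n(U)$$
for every convex body $U$ and every $s$-dimensional subspace $Y$. Since $\binom ns\le2^n$, the claim follows. ∎

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $(\mathcal D,\lambda,T)$ be achievable for (1), with eccentricity at most $\kappa$. If $\tau<1$ and $\Lambda+\ln\nu\le(1-\tau)^3\nu/C_0$, then*
$$\ln\frac1\lambda\le C_0\,\frac{\tau}{1-\tau}\,\Lambda. \tag{9}$$
*In particular, $\lambda=0$ requires*
$$T\ge\Big[1-\Big(\frac{C_0(\Lambda+\ln\nu)}{\nu}\Big)^{1/3}\Big]\frac{\pi n}{m\omega}. \tag{10}$$

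*Proof.* Put $M=2(C_1+\pi)+1$ and $C_0=3200(M+5)$.

First let $\frac14\le\tau<1$, and write $\gamma=1-\tau$. In this case we assume only that $\Lambda+\ln\nu\le8\gamma^3\nu/C_0$, which implies $\Lambda\le\omega T\le\pi\nu$. Apply Lemma 3 with
$$\varepsilon=e^{-M\Lambda/\gamma},\qquad \ell=\ln\frac{90\kappa\nu}{\varepsilon}\le\frac{(M+5)(\Lambda+\ln\nu)}{\gamma}\le\frac{\gamma^2\nu}{400}.$$
Since $5\sqrt{\pi\nu\ell}+9\ell\le\gamma\nu/2$, the subspace has dimension $s\ge\gamma n/2$. By the definition of $\Lambda$, we have $\det E=e^{T\operatorname{tr}A}\ge e^{-\pi n\Lambda}$. Lemma 4 with $\rho=\lambda+\varepsilon$ now gives
$$\lambda+\varepsilon\ge e^{-2(C_1+\pi)\Lambda/\gamma}=\varepsilon e^{\Lambda/\gamma}\ge2\varepsilon .$$
Hence
$$\ln(1/\lambda)\le M\Lambda/\gamma, \tag{11}$$
which implies (9) because $\tau\ge\frac14$.

If $\tau<\frac14$, let $j=\lfloor1/(2\tau)\rfloor$, so that $\frac14<j\tau\le\frac12$. The triple $(\mathcal K,\lambda^j,jT)$ satisfies the assumption of the first case. By (11), $\ln(1/\lambda)\le2M\Lambda/j\le8M\tau\Lambda$.

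Finally, if $\lambda=0$ then (9) is false, so one of its two hypotheses fails. This gives (10). ∎

Thus, when $\operatorname{tr}A\ge0$ and $\ln\kappa=o(\nu)$, exact arrival needs $T\ge(1-o(1))T_N$. Theorem 1 attains it at $T_0<T_N$, so the constant $\pi$ is sharp.

**Remark 1 (Nonlinear drift).** Consider $\dot x=f(x)+Bu$, where $f(x)-Ax$ is $\mu$-Lipschitz on the sets $z(t)+\mathcal D$. The trajectories in Lemma 2 then solve (1) up to a disturbance of size at most $\mu\kappa$. This adds $\mu\kappa TS$ to both bounds in (7), so Lemma 3 remains valid if $\mu\kappa T\le\varepsilon/4$. For given parameters, Theorems 2 and 3 use that lemma with horizons at most $T_N$ and finitely many tolerances. Both theorems therefore hold for $f\in C^1$, constant $z$ and $A=Df(z)$, on all sufficiently small sets around $z$.

## V. Examples

### A. Sharpness of Theorem 3

Fix $\tau\in(0,1)$ and $\kappa\ge e$. Let $\nu$ be large and $T=\tau T_N$. Put
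$$k'=\lfloor\tau\nu\rfloor-1,\qquad n_1=m(k'+1),\qquad \vartheta=\frac{n_1}{n-n_1},\qquad g=\frac{\ln\kappa}{T}.$$
Let $(A_0,B_0)$ be the oscillator bank with $n_1$ states, $m$ inputs and norm bound $\pi k'/T$, so that its $T_0$ equals $T$. Consider
$$\dot x_1=(A_0+gI)x_1+B_0u,\qquad \dot x_2=-\vartheta g\,x_2,\qquad x_2\in\mathbb R^{n-n_1}.$$
The trace is zero. For large $\nu$ we have $|A|\le\omega$, because
$$T^2|A|^2\le\max\{\pi^2k'^2+\ln^2\kappa,\ \vartheta^2\ln^2\kappa\}\le(\pi\tau\nu)^2.$$

Apply Lemma 1 to the first block with $w=1$. By (4), $\kappa^{-2}I\preceq W\preceq I$. The ellipsoid $x_1^\top W^{-1}x_1+|x_2|^2\le1$ then achieves $\lambda=\kappa^{-\vartheta}$. Since $\vartheta\to\tau/(1-\tau)$ and $\Lambda\le2\ln\kappa$, the bound (9) for ellipsoids is sharp up to an absolute constant.

### B. Balls in every dimension

The constants above are not optimized, and Theorem 2 needs $\nu$ above roughly $10^3$. For balls there is a bound without this restriction.

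**Proposition 1.** *Suppose that $A_1=(I-\Pi)A(I-\Pi)$ is skew-symmetric, as it is for every lossless plant. Let $k=\lceil n/m\rceil-1$. If $(\mathcal D,\lambda,T)$ is achievable with $\mathcal D$ a ball, then*
$$\arccos\lambda\le\frac{4(\omega T/4)^k}{(k-1)!}\le\Big(\frac{\omega T}{k}\Big)^k. \tag{12}$$

*Proof.* By Lemma 2, we may take the unit ball and $z=0$. Start at a unit vector $\eta\in\ker\Pi$, and put
$$\zeta(t)=e^{A_1t}\eta,\qquad \phi=\zeta^\top x,\qquad y=\Pi A^\top\zeta.$$
Then $\zeta$ is a unit vector in $\ker\Pi$, and $\dot\phi=y^\top\Pi x$. Hence $|\dot\phi|\le|y|\sqrt{1-\phi^2}$. For $0<r<1$, the derivative of $\arccos(r\phi)$ is therefore at most $|y|$. Letting $r\to1$ and using $\phi(0)=1$ and $\phi(T)\le\lambda$ gives $\arccos\lambda\le\int_0^T|y|\,dt$.

Since $m(k-1)<n-m$, we can choose $\eta$ so that $y$ vanishes at the nodes $t_j=\frac T2(1+\cos\frac{j\pi}k)$, $1\le j<k$. As $|y^{(k-1)}|\le\omega^k$, the interpolation remainder, applied in each direction, gives
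$$|y(t)|\le\frac{\omega^k}{(k-1)!}\prod_{j=1}^{k-1}|t-t_j|.$$
The product is the modulus of a scaled Chebyshev polynomial of the second kind, and its integral over $[0,T]$ is $4(T/4)^k$. This proves the first inequality.

For the second, the sequence $4(k/4)^k/(k-1)!$ starts at $1$ and has consecutive ratios $(1+1/k)^{k+1}/4\le1$. ∎

For these plants, $c\le d/2$ requires $T\ge k/\omega$, while Theorem 1 attains $c=0$ at $T=\pi k/\omega$. The best period over lossless plants is thus known within a factor $\pi$ in every dimension.

Inequality (12) also limits the planner step of [1]:
$$d-c\le\frac d2\Big(\frac{\omega T}{k}\Big)^{2k}.$$
For fixed $d$, the permitted planning speed $(d-c)/T$ therefore tends to zero as the planner runs faster. A related short-time law for fixed linear dissipative dynamics is proved in [19]. The bound (12) covers arbitrary controls.

### C. The Segway

Consider any mechanical system whose state consists of positions and their velocities. Each of its trajectories is a trajectory of a double integrator whose input is the acceleration. For the double integrator, $A_1=0$, $\omega=1$ and $k=1$. Proposition 1 therefore gives
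$$T\ge\arccos(c/d),$$
regardless of the nonlinear dynamics and the actuator strength.

The Segway simulations in [1] use $(c,d,T)=(0.005,\,0.6,\,0.2)$ and $(0.04,\,1,\,0.25)$. In the coordinates and Euclidean norm stated there, these radii require $T>1.56$ and $T>1.53$, respectively. So the conclusion of [1, Lemma 1] cannot hold on the whole ball for those parameters. The reported runs start from particular states and do not conflict with this.

## VI. Conclusions

For linear plants with nonnegative trace and sets of bounded eccentricity, the low-level requirement of [1] has critical period $\pi n/(m\omega)$ as $n/m\to\infty$. Below it, stronger actuators and different controllers cannot overcome the bound (9). At that period, a bank of oscillators arrives exactly with bounded inputs. Over lossless plants and in the same limit, fixed-time barrier inequalities with homothetic level sets certify no more contraction than exponential ones.

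These results concern the contraction requirement, and they do not exclude periodic safety obtained by other means. It remains open whether the term $\ln\nu$ in $\Lambda$ is needed for sets other than ellipsoids.
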